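# Where the Correlation Gap Is Lost in the Hierarchy of $t$-wise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

For a monotone submodular function $f$ on $n$ elements and marginal probabilities $x$, let $f^{(t)}(x)$ be the largest expected value of $f$ under $t$-wise independence. As $t$ grows, these values decrease from the concave closure to the multilinear extension, by a factor of at most $e/(e-1)$. Ramachandra recently showed that this entire factor can be lost between $t=1$ and $t=2$. We ask where else it can be lost.

We show that it can be lost anywhere. First, every nonincreasing sequence that starts at $1$ and stays in $[1-1/e,1]$ is a uniform limit of sequences $(f^{(t)}(x))_{t\ge1}$. In particular, the worst case ratio $f^{(t)}/f^{(t+1)}$ is $e/(e-1)$ for every $t$. The proof combines linear codes with a submodular function that has a peak of asymptotically optimal height on each member of an arbitrary family of nearly disjoint sets.

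Second, we let $t$ grow with the dimension. The worst case ratio between $t$-wise and mutual independence tends to $e/(e-1)$ if and only if $t=o(n)$. With all marginals equal to $1/2$, it tends to $1$ if and only if $t\ge(1/2-o(1))n$. With arbitrary marginals, $t\ge n/\sqrt2$ suffices.

## 1 Introduction

Let $f:2^N\to\mathbb R_+$ be a monotone submodular function on $N=\{1,\dots,n\}$, and let $x\in[0,1]^n$. A random set $X\subseteq N$ is *$t$-wise independent with marginals $x$* if $\Pr(T\subseteq X)=\prod_{i\in T}x_i$ whenever $|T|\le t$. The largest expected value of $f$ over such sets is given by the linear program

$$
\begin{aligned}
f^{(t)}(x)=\max_{\mu\ge0}\quad&\sum_{S\subseteq N}\mu_Sf(S)\\
\text{s.t.}\quad&\sum_{S\supseteq T}\mu_S=\prod_{i\in T}x_i\qquad\forall\,T\subseteq N,\ |T|\le t.
\end{aligned}
$$

Here $f^{(1)}$ is the concave closure $f^+$, and $f^{(2)}$ is the pairwise independent extension $f^{++}$. For $t\ge n$, $f^{(t)}$ is the multilinear extension $F$. The correlation gap theorem [2, 6] states that $F\ge(1-1/e)f^+$. Hence

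$$
f^+(x)=f^{(1)}(x)\ge f^{(2)}(x)\ge f^{(3)}(x)\ge\dots\ge F(x)\ge\Big(1-\frac1e\Big)f^+(x).\tag{1}
$$

We call the sequence $(f^{(t)}(x))_{t\ge1}$ the *profile* of the instance $(f,x)$. It records what each further order of independence costs. In a distributionally robust model with cost $f$, for example, $f^{(t)}/F$ is the factor by which the independent model can underestimate the expected cost after independence has been verified up to order $t$.

Which profiles occur? In particular, must most of the correlation gap be lost in the first few steps of (1)?

## 2 Recent Developments and Our Contributions

Earlier work concentrates on the first step. Ramachandra and Natarajan proved $f^+/f^{++}\le4/3$ in special cases [14, 15] and then found a counterexample with $n=5$ [16]. Ramachandra [13] proved the $4/3$ bound for $n=4$. The same paper constructs coverage functions whose profiles tend to $(1,\,1-1/e,\,1-1/e,\dots)$.

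The first step can also cost nothing. For $f(S)=\min\{|S|,1\}$ and $x_i=1/n$, the tight union bound of [14] gives $f^{++}\to1$, whereas $F\to1-1/e$. However, Bonferroni's inequality gives $f^{(3)}\le2/3+o(1)$, so most of the loss is postponed by only one step. More generally, every coverage function satisfies $f^{(t)}/F\le1+e^{-\Omega(t)}$ in every dimension (Remark 1).

In related work, Austrin [3] used gaps between pairwise and mutual independence to prove hardness of submodular maximization. Chekuri, Ueltzen and Vondrák [7] showed that particular $t$-wise independent distributions can make a nonmonotone submodular function very *small*; see also [1]. That phenomenon concerns the minimum over distributions, whereas the profile concerns the maximum.

To our knowledge, the set of possible profiles has not been studied. We prove two results about it.

1. **The inequalities (1) are the only restrictions.** Every sequence they allow is approximated uniformly by profiles of instances with identical marginals (Theorem 2). The result of [13] corresponds to one extreme point of this set of sequences.

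2. **The whole gap survives exactly the sublinear orders of independence.** Let $\Gamma(n,t)$ be the supremum of $f^{(t)}(x)/F(x)$ over instances on $n$ elements with $F(x)>0$. Then $\Gamma(n,t)\to e/(e-1)$ if and only if $t=o(n)$. Let $\Gamma_{1/2}(n,t)$ be the same supremum with all marginals equal to $1/2$. This ratio has a threshold at $t=n/2$ (Theorem 3).

**Table 1.** Worst case ratio $f^{(t)}/F$ as $n\to\infty$.

| Order of independence | Asymptotic ratio | Reference |
|---|---|---|
| $t=1$ | $e/(e-1)$ | [2, 6] |
| $t=2$ | $e/(e-1)$ | [14] |
| $3\le t=o(n)$ | $e/(e-1)$ | This paper |
| $t\sim\tau n$, $0<\tau<1/2$ | bounded away from $1$ and $e/(e-1)$ | This paper |
| $t\ge n/2$, marginals $1/2$ | $1$ | This paper |
| $t\ge n/\sqrt2$ | $1$ | This paper |

The closest earlier technique is the multi-peak construction of Dobzinski and Vondrák [8]. Given nearly disjoint sets of equal size, they build a monotone submodular function that is larger on these sets than on generic sets of that size. Their construction lets a set be close to only one peak, and the ratio between the two values is at best $4/3$. Our Lemma 1 lets a set be close to several overlapping peaks and reaches $e/(e-1)$. The use of smooth functions that hide their structure from generic sets goes back to Mirrokni, Schapira and Vondrák [10].

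Section 3 characterizes the profiles, Section 4 treats the dependence on dimension, and Section 5 concludes. Four auxiliary lemmas are proved in the appendix.

## 3 The set of attainable profiles

**Theorem 1 (The entire gap at a prescribed order).** *For every $\varepsilon\in(0,1)$ there are $C>0$ and $p\in(0,1)$ with the following property. For every $t\ge1$ and $n\ge Ct$, there is a monotone submodular $f:2^N\to[0,1]$ with $f(\emptyset)=0$ such that, at $x=(p,\dots,p)$,*

$$
f^{(t)}(x)\ge1-\varepsilon,\qquad f^{(s)}(x)\le1-\frac1e+\varepsilon\quad\text{for every integer }s>(1+\varepsilon)t.
$$

For $\varepsilon<1/t$ we may take $s=t+1$. Thus the supremum of $f^{(t)}/f^{(t+1)}$ over all instances is $e/(e-1)$ for every $t$.

**Theorem 2 (Characterization of profiles).** *Let $1=a_1\ge a_2\ge\cdots$ be a sequence with $a_t\ge1-1/e$ for all $t$. For every $\varepsilon>0$ there is a monotone submodular instance $(f,x)$ with identical marginals such that*

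$$
|f^{(t)}(x)-a_t|\le\varepsilon\qquad\text{for all }t\ge1.
$$

The proof has four steps.

1. For any family of nearly disjoint sets of size $\ell$, we construct a function that is close to $1$ on each member. On sets $S$ that have small intersection with every member, it is at most about $1-e^{-|S|/\ell}$.
2. A linear code gives such a family and a $t$-wise independent set, of expected size about $\ell$, that usually contains a member.
3. The family is small enough that every $s$-wise independent set usually has small intersection with all members.
4. Weighted direct sums of these instances give every profile.

**Remark 1 (Coverage functions do not suffice).** Consider one feature of a coverage function, and let $\lambda$ be the sum of the marginals of the elements covering it. Under mutual independence it is covered with probability at least $1-e^{-\lambda}$. As in [9], the Bonferroni bounds of orders $t-1$ and $t$ show that $t$-wise independence raises this probability by at most $\lambda^t/t!$. The increase is also at most $e^{-\lambda}$. Using the first bound for $\lambda\le t/6$ and the second otherwise gives $f^{(t)}\le(1+e^{-\Omega(t)})F$.

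### 3.1 Preliminaries leading to the proof of Theorem 1

#### 3.1.1 A submodular function with overlapping peaks

For a partition of $N$ into equal blocks $A$, the normalized function of [13] is $1-\prod_A(1-u_A)$, where $u_A$ is the occupied fraction of $A$. It can be rewritten as

$$
1-\exp\Big(-\sum_Au_A-\sum_A\psi_0(u_A)\Big),\qquad\psi_0(v)=-\ln(1-v)-v,
$$

and $\psi_0''=(1+\psi_0')^2$. We replace the first sum by the normalized cardinality and make $\psi_0$ vanish near zero. When blocks overlap, submodularity can then fail for two elements that share several blocks. We repair this with a correction that is quadratic in the overlaps. Its value and gradient are small, and its second derivative is large enough on exactly those pairs.

**Lemma 1 (Overlapping peaks).** *For every $\delta\in(0,1/10]$ there is $\eta\in(0,1)$ with the following property. Let $\ell\ge2$, and let $\mathcal A$ be any family of $\ell$-element subsets of a finite set $N$ with $|A\cap B|\le\eta\ell$ for distinct $A,B\in\mathcal A$. Then there is a monotone submodular $f:2^N\to[0,1]$ with $f(\emptyset)=0$ such that:*

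*(i) $f(A)=1-3\delta$ for every $A\in\mathcal A$;*

*(ii) $f(S)\le1-e^{-(1+2\delta)|S|/\ell}$ whenever $|S\cap A|\le\delta\ell$ for every $A\in\mathcal A$.*

*Proof.* Fix a $C^2$ function $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\delta]$ and $1$ on $[2\delta,\infty)$. Put

$$
K=\ln\frac1{3\delta},\quad M=\Big\lceil\frac{K+2}\delta\Big\rceil,\quad Z=\max\{1,\|\zeta'\|_\infty,\|\zeta''\|_\infty\},\quad\eta=\frac\delta{3M^2Z^2}.
$$

For $v\in[0,1]$ define

$$
b(v)=1-\int_0^v\zeta(r-\delta)\,dr,\qquad\psi(v)=\int_0^v\Big(\frac1{b(r)}-1\Big)dr.
$$

We have $2\delta\le b(v)\le\min\{1,1+3\delta-v\}$ and $\psi''(v)=\zeta(v-\delta)/b(v)^2$. Therefore

$$
\psi=0\text{ on }[0,2\delta],\qquad\psi'\ge0,\qquad\psi''\le(1+\psi')^2,\qquad1+\psi(1)\ge K.\tag{2}
$$

For $y\in[0,1]^N$ and $T\subseteq N$, write $u_T=\ell^{-1}\sum_{i\in T}y_i$. Let $D_i=\ell\,\partial/\partial y_i$, so that $D_iu_T=\mathbf 1\{i\in T\}$. We work on the convex set

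$$
\Omega=\{y\in[0,1]^N:u_N\le K+1\}.
$$

*Few sets are active.* Call $A\in\mathcal A$ active at $y$ if $u_A>\delta$. Every integer $m\ge0$ satisfies

$$
m-\binom m2\le1.\tag{3}
$$

Suppose that $M$ distinct sets are active. Apply (3) to the number of these sets containing $i$, multiply by $y_i/\ell$, and sum over $i$. This gives $u_N>M\delta-\binom M2\eta\ge K+1$. Hence fewer than $M$ sets are active at any point of $\Omega$.

*The correction.* Summing over unordered pairs of distinct members of $\mathcal A$, define

$$
P=\frac12\sum_{\{A,B\}}\zeta(u_A)\zeta(u_B)\,u_{A\cap B}^2.
$$

Only pairs of active sets contribute to $P$ or to its first two derivatives. On $\Omega$ there are at most $M^2/2$ such pairs.

In the product rule, every term retains a factor $u_{A\cap B}\le\eta$, except the one in which two derivatives fall on $u_{A\cap B}^2$. For each pair, the terms retaining this factor total at most $6Z^2\eta$ in absolute value. By the choice of $\eta$, on $\Omega$ we have

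$$
0\le P\le\delta,\qquad|D_iP|\le\delta,\qquad D_iD_jP\ge\sum_{\{A,B\}:\ i,j\in A\cap B}\zeta(u_A)\zeta(u_B)-\delta.\tag{4}
$$

*The smooth function.* Set

$$
H=(1+2\delta)u_N+\sum_{A\in\mathcal A}\psi(u_A)-P.
$$

By (2) and (4), on $\Omega$,

$$
D_iH\ge1+\delta+\sum_{A\ni i}\psi'(u_A)\ge1.\tag{5}
$$

Since $H(0)=0$, this implies $H\ge u_N$ on $\Omega$.

Fix $y\in\Omega$ and $i,j\in N$. Let $\mathcal B$ consist of the members $A$ that contain $i$ and $j$ and have $u_A>2\delta$. Put $m=|\mathcal B|$ and $\sigma=\sum_{A\in\mathcal B}\psi'(u_A)$. Every $A\in\mathcal B$ has $\zeta(u_A)=1$, so (2)–(5) give

$$
\begin{aligned}
D_iD_jH&\le\sum_{A\in\mathcal B}(1+\psi'(u_A))^2-\binom m2+\delta\\
&\le m-\binom m2+2\sigma+\sigma^2+\delta\\
&\le(1+\delta+\sigma)^2\le D_iH\cdot D_jH.
\end{aligned}
$$

Thus $1-e^{-H}$ has nonnegative first derivatives and nonpositive second derivatives on $\Omega$.

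*The set function.* Define

$$
f(S)=\begin{cases}1-\exp(-\min\{H(\mathbf 1_S),K\}),&\mathbf 1_S\in\Omega,\\1-e^{-K},&\text{otherwise.}\end{cases}
$$

Monotonicity and submodularity need only be checked on the sets $S$, $S\cup\{i\}$, $S\cup\{j\}$, $S\cup\{i,j\}$. If $|S|\ge K\ell$, all four values equal $1-e^{-K}$, because $H\ge u_N$ on $\Omega$.

If $|S|<K\ell$, the square spanned by the four incidence vectors lies in $\Omega$, since $\ell\ge2$. Integrating the derivative inequalities shows that $1-e^{-H}$ is monotone and submodular on its corners. Taking the minimum with a constant preserves monotone submodularity.

For $A\in\mathcal A$ we have $H(\mathbf 1_A)\ge1+2\delta+\psi(1)-\delta\ge K$, which proves (i). Under the hypothesis of (ii), $H(\mathbf 1_S)=(1+2\delta)|S|/\ell$, and this quantity exceeds $K$ if $\mathbf 1_S\notin\Omega$. This proves (ii). ∎

#### 3.1.2 Setup and definitions

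Put $\delta=\varepsilon/10$ and take $\eta$ from Lemma 1. Choose an integer $d$ and then a prime $q$ with

$$
d\ge\max\{3/\eta,\ 8/\delta^3\},\qquad q^\delta\ge2^{3d/\delta+4}.
$$

In particular $q\ge q^\delta\ge16/\delta^3$. Fix $\Sigma\subseteq\mathbb F_q$ of size $w=\lfloor\delta q\rfloor$, and put

$$
\theta=\frac wq\in[\delta/2,\delta],\qquad p=\frac{1+2\delta}q.
$$

These choices depend only on $\varepsilon$. Given $t$, let

$$
\ell=dt,\qquad k=\lfloor(1+\delta)t\rfloor,\qquad L=\Big\lceil\frac{(1+\delta)\ell}\theta\Big\rceil.
$$

Then $L\le3dt/\delta$ and $(1+\delta)\ell\le\theta L\le(1+2\delta)\ell$.

The ground set is $N=\{1,\dots,L\}\times\Sigma$, and we call $\{j\}\times\Sigma$ its $j$th column. It has at most $Ct$ elements, where $C=3qd$. Adding elements that $f$ ignores does not change the profile, so it suffices to prove Theorem 1 on this ground set.

For vectors $v_1,\dots,v_L\in\mathbb F_q^k$ and $z\in\mathbb F_q^k$, define

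$$
B_z=\{(j,\langle z,v_j\rangle):\langle z,v_j\rangle\in\Sigma\}\subseteq N.
$$

**Lemma 2 (Choice of the code).** *The vectors can be chosen so that:*

*(i) any $t$ of them are linearly independent;*

*(ii) $|B_z\cap B_{z'}|<3t$ whenever $z\ne z'$;*

*(iii) $|B_z|\ge\ell$ for at least a $1-\delta$ fraction of all $z$.*

The proof is a standard random coding argument and appears in Appendix A.1.

### 3.2 Proof of Theorem 1

For each $z$ with $|B_z|\ge\ell$, choose an $\ell$-element subset of $B_z$. The resulting family $\mathcal A$ has at most $q^k$ members, with pairwise intersections smaller than $3t\le\eta\ell$. Let $f$ be the function given by Lemma 1.

*Lower bound at order $t$.* Let $\pi_\Sigma$ be the law of a subset of $\Sigma$ that contains each element independently with probability $p$. Each singleton has probability

$$
p(1-p)^{w-1}\ge p(1-pw)\ge\frac{(1+2\delta)(1-\delta-2\delta^2)}q\ge\frac1q.
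$$

Remove mass $1/q$ from each singleton, and normalize the remaining mass $1-\theta$ to a probability measure $\pi'$. Consider the randomized map that sends $a\in\Sigma$ to $\{a\}$ and sends $a\in\mathbb F_q\setminus\Sigma$ to a sample from $\pi'$. On a uniform input, its output has law $\pi_\Sigma$.

Choose $z$ uniformly. Fill column $j$ by applying this map to $\langle z,v_j\rangle$, with fresh randomness in each column, and call the resulting set $X$. By Lemma 2(i), any $t$ of the inputs are independent and uniform. Any $t$ columns are therefore independent with law $\pi_\Sigma$, so $X$ is $t$-wise independent with marginals $p$.

By construction $X\supseteq B_z$. Monotonicity and Lemmas 1(i) and 2(iii) give

$$
f^{(t)}(x)\ge(1-\delta)(1-3\delta)\ge1-\varepsilon.
$$

*Upper bound at order $s$.* By (1), it suffices to take $s=\lfloor(1+2\delta)t\rfloor+1$. Then $s-k>\delta t$ and $s\le2t\le\delta\ell/2$.

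Let $X$ be any $s$-wise independent set with marginals $p$. For $A\in\mathcal A$, the $s$th factorial moment of $|X\cap A|$ is at most $(\ell p)^s$. Markov's inequality gives

$$
\Pr(|X\cap A|>\delta\ell)\le\Big(\frac{\ell p}{\delta\ell-s}\Big)^s\le\Big(\frac4{\delta q}\Big)^s.
$$

The probability that this happens for some $A\in\mathcal A$ is at most

$$
q^{k-s}\Big(\frac4\delta\Big)^s\le\Big(\frac{16}{\delta^2q^\delta}\Big)^t\le\delta.
$$

Also $\mathbb E|X|=(1+2\delta)\theta L\le(1+2\delta)^2\ell$. Lemma 1(ii), Jensen's inequality and $(1+2\delta)^3\le1+8\delta$ now give

$$
\mathbb Ef(X)\le\delta+1-e^{-(1+2\delta)^3}\le1-\frac1e+4\delta\le1-\frac1e+\varepsilon.\qquad∎
$$

### 3.3 Proof of Theorem 2

The sequence converges, so we can choose $r$ with $a_r-a_t\le\varepsilon/2$ for all $t\ge r$. Fix $0<\varepsilon'<\min\{\varepsilon/2,1/r\}$.

For $j<r$, let $f_j$ be given by Theorem 1 with order $j$ and accuracy $\varepsilon'$. These instances share the same marginal $p$. By Theorem 1 and (1), $f_j^{(t)}$ is within $\varepsilon'$ of $1$ for $t\le j$, and within $\varepsilon'$ of $1-1/e$ for $t>j$. Let $f_r(S)=|S|/p$ on a single element, so that $f_r^{(t)}=1$ for all $t$.

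Place these functions on disjoint ground sets $N_j$ and define

$$
f(S)=\sum_{j=1}^r\lambda_jf_j(S\cap N_j),\qquad\lambda_j=e(a_j-a_{j+1})\ \ (j<r),\qquad\lambda_r=e\Big(a_r-1+\frac1e\Big).
$$

The weights are nonnegative and sum to $1$. Restrictions of a $t$-wise independent set are $t$-wise independent. So is the union of independently drawn $t$-wise independent subsets of the $N_j$. Hence $f^{(t)}=\sum_j\lambda_jf_j^{(t)}$, which is within $\varepsilon'$ of

$$
1-\frac1e+\frac1e\sum_{j\ge\min\{t,r\}}\lambda_j=a_{\min\{t,r\}}.
$$

This number is within $\varepsilon/2$ of $a_t$. ∎

## 4 Orders of independence that grow with the dimension

**Theorem 3 (Dimension dependent thresholds).** *Let $t=t(n)\ge1$ and $n\to\infty$.*

*(a) $\Gamma(n,t)\to e/(e-1)$ if and only if $t=o(n)$.*

*(b) $\Gamma_{1/2}(n,t)\to1$ if and only if $\liminf t/n\ge1/2$.*

*(c) $\Gamma(n,t)\to1$ if $\liminf t/n\ge1/\sqrt2$.*

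The upper bounds rest on one observation. A set with sufficiently high independence becomes close in total variation to an independent set once a small random fraction of its elements is deleted. For a monotone submodular function, this deletion costs little.

### 4.1 Preliminaries leading to the proof of Theorem 3

We identify sets with incidence vectors. Put

$$
p_i=\min\{x_i,1-x_i\},\qquad c(x_i)=\min\{1-p_i,\ 3p_i-2p_i^2\}.
$$

On $[0,1/2]$, the first expression in the minimum decreases and the second increases. They agree at $p_i=1-1/\sqrt2$. Consequently

$$
c(1/2)=1/2,\qquad c(x_i)\le1/\sqrt2,\qquad c(x_i)\le3x_i.\tag{6}
$$

In Lemmas 3–6 the ground set has *at most* $n$ elements, and all implied constants are absolute. In Lemmas 3–5 we assume $0<x_i<1$.

Let $Y$ be the mutually independent set with marginals $x$. Write $\pi$ for its law and $\pi_I$ for the law of its restriction $Y_I$. The functions

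$$
\chi_T(y)=\prod_{i\in T}\frac{y_i-x_i}{\sqrt{x_i(1-x_i)}}
$$

form an orthonormal basis of $L^2(\pi)$, whose norm we denote by $\|\cdot\|$. A polynomial of degree at most $t$ has the same expectation under every $t$-wise independent law with marginals $x$.

For marginals $1/2$, the next lemma is due to Bhangale and Potukuchi [5], following Navon and Samorodnitsky [11]. Their argument adapts to other marginals.

**Lemma 3 (Second moment of the density).** *Let $\mu$ be an $r$-wise independent law on $\{0,1\}^J$ with marginals $x_J$, where $r\ge\sum_{i\in J}(1-p_i)$. Then $\sum_z\mu(z)^2/\pi_J(z)\le n+1$.*

For strongly biased coordinates we use a squared orthogonal polynomial kernel. This is the classical moment problem technique, applied to limited independence in [4, 12]. For $y\in\{0,1\}^I$, let $U(y)$ be the set of coordinates at which $y$ takes the less likely value, taken to be $1$ when $x_i=1/2$. Put

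$$
\Delta(y)=|U(y)|+2\sum_{i\in I\setminus U(y)}p_i.
$$

**Lemma 4 (Polynomial majorant of a point).** *For each $y\in\{0,1\}^I$ there is a polynomial $\Lambda_y$ of degree at most $\Delta(y)+2$, nonnegative on $\{0,1\}^I$, with $\Lambda_y(y)=1$ and $\mathbb E\Lambda_y(Y_I)\le(n+1)\pi_I(y)$.*

These lemmas are proved in Appendices A.2 and A.3. We now combine them.

**Lemma 5 (Deletion restores independence).** *Let $n$ be sufficiently large, and let $X$ be $t$-wise independent with marginals $x$, where $t\ge\sum_ic(x_i)+n^{2/3}-1$. Independently, let $W$ contain each element independently with probability $\rho=1-n^{-1/2}$. Then every $g:2^N\to[0,1]$ satisfies*

$$
|\mathbb Eg(X\cap W)-\mathbb Eg(Y\cap W)|=O(n^{-2}).
$$

*Proof.* Let $\mu$ be the law of $X$. Put $I=\{i:p_i<1-1/\sqrt2\}$ and $J=N\setminus I$. Call $y\in\{0,1\}^I$ *good* if

$$
\Delta(y)\le\sum_{i\in I}c(x_i)+\tfrac12n^{2/3}.
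$$

The variable $\Delta(X_I)$ is a sum of at most $n$ variables in $[0,1]$ that are $t$-wise independent. Its mean is $\sum_{i\in I}(3p_i-2p_i^2)=\sum_{i\in I}c(x_i)$. Since $t\ge24$, its 24th central moment is the same as under mutual independence, and is therefore $O(n^{12})$. The event $\mathcal E$ that $X_I$ is not good thus has probability $O(n^{-4})$.

For good $y$, define a probability measure on $\{0,1\}^J$ by

$$
\mu_y(z)=\frac{\mathbb E[\Lambda_y(X_I)\mathbf 1\{X_J=z\}]}{\mathbb E\Lambda_y(Y_I)}.
$$

Multiplying $\Lambda_y$ by monomials in the coordinates of $J$ shows that $\mu_y$ is $(t-\deg\Lambda_y)$-wise independent with marginals $x_J$. Moreover,

$$
t-\deg\Lambda_y\ge\sum_{i\in J}(1-p_i)+\tfrac12n^{2/3}-3,
$$

so Lemma 3 applies to $\mu_y$. Lemma 4 gives $\mu(y,z)\le(n+1)\pi_I(y)\mu_y(z)$. Hence

$$
\sum_{y\text{ good}}\sum_z\frac{\mu(y,z)^2}{\pi(y,z)}\le(n+1)^3.\tag{7}
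$$

Put $\tilde g(S)=\mathbb E_Wg(S\cap W)$. Expand $g$ in the orthonormal basis for marginals $\rho x$; the squared coefficients sum to at most $1$. Averaging over $W$ sends the basis function indexed by $T$ to

$$
\chi_T\prod_{i\in T}\sqrt{\frac{\rho(1-x_i)}{1-\rho x_i}},
$$

and each square root is at most $\sqrt\rho$. Write $\tilde g=Q+G$, where $Q$ collects the terms with $|T|\le t/2$. Then $\|Q\|\le1$ and $\|G\|\le\rho^{t/4}=e^{-\Omega(n^{1/6})}$.

Since $\mathbb EQ(X)=\mathbb E\tilde g(Y)$, the difference to be bounded is $|\mathbb EG(X)|$. By (7) and Cauchy–Schwarz, the contribution from outside $\mathcal E$ is at most $(n+1)^{3/2}\|G\|$.

On $\mathcal E$ we use $|G|\le1+|Q|$. Because $\deg Q^2\le t$, we have $\mathbb EQ(X)^2=\|Q\|^2\le1$. The contribution from $\mathcal E$ is therefore at most $\Pr(\mathcal E)+\sqrt{\Pr(\mathcal E)}=O(n^{-2})$. ∎

To pass to a relative error, let $S_{<i}=S\cap\{1,\dots,i-1\}$ and write

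$$
f(S)=f(\emptyset)+\sum_{i\in S}g_i(S),\qquad g_i(S)=f(S_{<i}\cup\{i\})-f(S_{<i}).\tag{8}
$$

Each $g_i$ is nonincreasing and takes values in $[0,f(\{i\})]$. This gives the standard sampling inequality: if a random set $W$ contains each element with probability $\rho$, then

$$
\rho f(S)\le\mathbb Ef(S\cap W)\le f(S).\tag{9}
$$

**Lemma 6 (A sufficient order of independence).** *Let $n$ be sufficiently large and $t\ge\sum_ic(x_i)+n^{2/3}$. Every nonnegative monotone submodular $f$ and every $t$-wise independent $X$ with marginals $x$ satisfy*

$$
|\mathbb Ef(X)-F(x)|\le O(n^{-1/2})\,F(x).
$$

*Proof.* Coordinates with $x_i\in\{0,1\}$ are deterministic and can be substituted into $f$. We may therefore assume $0<x_i<1$.

Take $W$ as in Lemma 5. By (8),

$$
\mathbb Ef(X\cap W)=f(\emptyset)+\sum_i\rho x_i\,\mathbb E[g_i(X\cap W)\mid i\in X],
$$

and the same identity holds for $Y$. Conditionally on $i\in X$, the other coordinates are $(t-1)$-wise independent with unchanged marginals. Apply Lemma 5 on $N\setminus\{i\}$ to each $g_i$, after scaling. Since $x_if(\{i\})\le F(x)$, we obtain

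$$
|\mathbb Ef(X\cap W)-\mathbb Ef(Y\cap W)|\le O(n^{-2})\sum_ix_if(\{i\})\le O(n^{-1})F(x).
$$

Now apply (9) to both $X$ and $Y$. ∎

The last ingredient is the differential inequality behind the correlation gap theorem of [6]. Its proof is recalled in Appendix A.4.

**Lemma 7.** *For $z\in\mathbb R_+^n$ let $\Phi(z)=F(1-e^{-z_1},\dots,1-e^{-z_n})$. If a random set $X$ has marginals $y$, then for every $s\ge0$,*

$$
\Phi(z+sy)\ge e^{-s}\Phi(z)+(1-e^{-s})\,\mathbb Ef(X).
$$

### 4.2 Proof of Theorem 3

*Sufficiency in (a).* Suppose $t=o(n)$ and fix $\varepsilon\in(0,1)$. For large $n$, Theorem 1 gives

$$
\Gamma(n,t)\ge\frac{1-\varepsilon}{1-1/e+\varepsilon}.
$$

The matching upper bound is (1).

*Necessity in (a).* Suppose $t\ge\tau n$ along a subsequence, where $0<\tau\le1$. Put $\beta=\tau/4$. Given an instance, let $I=\{i:x_i\le\beta\}$ and $J=N\setminus I$. Let $X$ attain $V=f^{(t)}(x)$, and put $V_J=\mathbb Ef(X\cap J)$.

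By (6), $\sum_{i\in I}c(x_i)\le3\beta n$, so Lemma 6 applies on $I$ for large $n$. Subadditivity gives

$$
V\le\mathbb Ef(X\cap I)+V_J\le(1+o(1))F(x)+V_J.\tag{10}
$$

Starting from $z=0$, apply Lemma 7 to $X\cap J$ with $s=\beta/2$, and then to $X$ with $s=1$. The final point has $z_i=x_i$ on $I$ and $z_i=(1+\beta/2)x_i\le x_i+x_i^2/2$ on $J$. In both cases $1-e^{-z_i}\le x_i$. Hence

$$
F(x)\ge\Big(1-\frac1e\Big)V+\gamma V_J,\qquad\gamma=\frac{1-e^{-\beta/2}}e>0.
$$

Combining this with (10), uniformly over instances,

$$
\frac V{F(x)}\le\frac{1+\gamma}{1-1/e+\gamma}+o(1).
$$

The constant on the right is smaller than $e/(e-1)$.

*Sufficiency in (b), and part (c).* Let $c_0=1/2$ in case (b) and $c_0=1/\sqrt2$ in case (c). By (6), $c(x_i)\le c_0$ for every $i$.

Fix $\sigma\in(0,1)$. For large $n$, every $W\subseteq N$ of size $\lfloor\sigma n\rfloor$ satisfies $\sum_{i\in W}c(x_i)+n^{2/3}\le t$. For any $t$-wise independent $X$, Lemma 6 on $W$ gives

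$$
\mathbb Ef(X\cap W)\le(1+o(1))F(x).
$$

Averaging over $W$ and using (9) yields $f^{(t)}(x)\le(1/\sigma+o(1))F(x)$, uniformly over instances. Now let $\sigma\to1$.

*Necessity in (b).* Suppose $t\le\tau n$ along a subsequence, where $0<\tau<1/2$. Let $h$ be the binary entropy function. Choose $R$ and $\delta\in(0,1/6)$ with $h(\tau)<R<1-h(3\delta)$, and put $k=\lceil Rn\rceil$.

Consider a uniformly random $k\times n$ matrix over $\mathbb F_2$. Except with probability at most

$$
2^{h(\tau)n-k}+2^{k+h(3\delta)n-n}=o(1),
$$

any $\lfloor\tau n\rfloor$ columns are linearly independent, and every nontrivial combination of rows has weight greater than $3\delta n$. Fix such a matrix and view its row space as a family $\mathcal C$ of $2^k$ sets. A uniform member $X$ of $\mathcal C$ is $\lfloor\tau n\rfloor$-wise independent with marginals $1/2$.

Here isolated peaks, as in [8], are enough. Define

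$$
f(S)=\frac{3|S|}n-\frac{|S|^2}{n^2}+\sum_{A\in\mathcal C}\Big(\delta-\frac{|S\triangle A|}n\Big)_+^2.
$$

When $\delta n\ge2$, at most one summand is nonzero anywhere on the four sets $S$, $S\cup\{i\}$, $S\cup\{j\}$, $S\cup\{i,j\}$. On $v\ge0$, the function $(\delta-v)_+^2$ is $2\delta$-Lipschitz and has a $2$-Lipschitz derivative. The sum therefore has first differences at most $2\delta/n$, and mixed second differences at most $2/n^2$, in absolute value.

The quadratic in $|S|$ has first differences at least $1/n$ and mixed second differences equal to $-2/n^2$. Hence $f$ is nonnegative, monotone and submodular.

The quadratic has expectation $5/4-1/(4n)$ under both $X$ and $Y$. The sum always equals $\delta^2$ at $X$. Its expectation at $Y$ is at most $\delta^22^{k+h(\delta)n-n}=o(1)$. Along the subsequence, therefore,

$$
\Gamma_{1/2}(n,t)\ge1+\tfrac45\delta^2-o(1).\qquad∎
$$

## 5 Conclusion

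For monotone submodular functions, the correlation gap can be divided among the orders of independence in any proportions. The immediate loss found in [13] is one extreme case. At the other extreme, independence of any order $o(n)$ can leave the entire gap in place. For coverage functions, by contrast, the remaining gap decays exponentially in $t$.

Two questions remain. For arbitrary marginals, we have shown only that the critical value of $t/n$ for $\Gamma(n,t)\to1$ lies in $[1/2,1/\sqrt2]$, and we do not know whether it equals $1/2$. It would also be interesting to determine the profiles of matroid rank functions, which Lemma 1 does not provide.

## Appendix A Proofs of Results

### A.1 Proof of Lemma 2

Choose the vectors independently and uniformly. A fixed collection of $t$ of them is dependent with probability at most

$$
\sum_{j=0}^{t-1}q^{j-k}\le2q^{t-1-k}\le2q^{-\delta t}.
$$

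If (ii) fails, the nonzero vector $z-z'$ is orthogonal to $3t$ of the vectors. For a fixed collection of $3t$ vectors, such a vector exists with probability at most $q^{k-3t}\le q^{-\delta t}$. Thus (i) or (ii) fails with probability at most $3\cdot2^Lq^{-\delta t}\le3/16$.

For fixed $z\ne0$, the size $|B_z|$ is binomial, with mean at least $(1+\delta)\ell$ and variance at most $2\ell$. By Chebyshev's inequality, the expected fraction of $z$ with $|B_z|<\ell$ is at most

$$
\frac1q+\frac2{\delta^2\ell}\le\frac\delta2.
$$

By Markov's inequality, (iii) fails with probability at most $1/2$. All three properties therefore hold with positive probability. ∎

### A.2 Proof of Lemma 3

We may take $r=\lceil\sum_{i\in J}(1-p_i)\rceil\le n$. Let $\phi=\mu/\pi_J$. Its coefficients in the basis $\chi_T$ satisfy $\hat\phi(\emptyset)=1$ and $\hat\phi(T)=0$ for $1\le|T|\le r$.

Let $\phi_{i,a}$ be $\phi$ with coordinate $i$ fixed to $a$. Since $\phi\ge0$,

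$$
\begin{aligned}
x_i(1-x_i)(\phi_{i,1}-\phi_{i,0})^2&\le x_i(1-x_i)(\phi_{i,1}^2+\phi_{i,0}^2)\\
&\le(1-p_i)\big(x_i\phi_{i,1}^2+(1-x_i)\phi_{i,0}^2\big).
\end{aligned}
$$

Under $\pi_J$, the first expression has expectation $\sum_{T\ni i}\hat\phi(T)^2$, and the last has expectation $(1-p_i)\|\phi\|^2$. Summing over $i$ gives

$$
(r+1)(\|\phi\|^2-1)\le\sum_T|T|\hat\phi(T)^2\le r\|\phi\|^2.
$$

Hence $\|\phi\|^2\le r+1\le n+1$. ∎

### A.3 Proof of Lemma 4

Let $U=U(y)$, $V=I\setminus U$ and $m=\lceil\sum_{i\in V}p_i\rceil\le n$. Define

$$
R(z)=\sum_{T\subseteq V,\ |T|\le m}\chi_T(y)\chi_T(z),\qquad\Lambda_y(z)=\mathbf 1\{z_U=y_U\}\frac{R(z)^2}{R(y)^2}.
$$

Then $\Lambda_y\ge0$, $\Lambda_y(y)=1$ and $\deg\Lambda_y\le|U|+2m\le\Delta(y)+2$.

Let $B$ be a sum of independent Bernoulli variables with means $p_i$, $i\in V$. By orthonormality,

$$
\|R\|^2=R(y)=\sum_{T\subseteq V,\ |T|\le m}\prod_{i\in T}\frac{p_i}{1-p_i}=\frac{\Pr(B\le m)}{\prod_{i\in V}(1-p_i)}.
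$$

Markov's inequality gives $\Pr(B\le m)\ge1/(m+1)$. Therefore

$$
\mathbb E\Lambda_y(Y_I)=\frac{\prod_{i\in U}p_i}{R(y)}\le(m+1)\pi_I(y).\qquad∎
$$

### A.4 Proof of Lemma 7

Let $R_s$ contain each element $i$ independently with probability $1-e^{-z_i-sy_i}$, independently of $X$. Submodularity and then monotonicity give

$$
\begin{aligned}
\frac d{ds}\Phi(z+sy)&=\sum_iy_i\,\mathbb E[f(R_s\cup\{i\})-f(R_s)]\\
&\ge\mathbb E[f(R_s\cup X)-f(R_s)]\\
&\ge\mathbb Ef(X)-\Phi(z+sy).
\end{aligned}
$$

Multiply by $e^s$ and integrate. ∎

## References

[1] M. Adamczyk, R. Ueltzen and J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

[2] S. Agrawal, Y. Ding, A. Saberi and Y. Ye. Price of correlations in stochastic optimization. *Operations Research* 60, 2012.

[3] P. Austrin. Improved inapproximability for submodular maximization. arXiv:1004.3777, 2010.

[4] I. Benjamini, O. Gurel-Gurevich and R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

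[5] A. Bhangale and A. Potukuchi. A short note on the joint entropy of n/2-wise independence. arXiv:1709.00752, 2017.

[6] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.

[7] C. Chekuri, R. Ueltzen and J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528, 2026.

[8] S. Dobzinski and J. Vondrák. On the hardness of welfare maximization in combinatorial auctions with submodular valuations. arXiv:1202.2792, 2012.

[9] G. Even, O. Goldreich, M. Luby, N. Nisan and B. Veličković. Efficient approximation of product distributions. *Random Structures & Algorithms* 13, 1998.

[10] V. Mirrokni, M. Schapira and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *ACM EC*, 2008.

[11] M. Navon and A. Samorodnitsky. Linear programming bounds for codes via a covering argument. *Discrete & Computational Geometry* 41, 2009.

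[12] R. Peled, A. Yadin and A. Yehudayoff. The maximal probability that k-wise independent bits are all 1. arXiv:0801.0059, 2008.

[13] A. Ramachandra. Dimension dependent correlation gap bounds under restricted independence. arXiv:2609.02659, 2026.

[14] A. Ramachandra and K. Natarajan. Tight probability bounds with pairwise independence. *SIAM Journal on Discrete Mathematics* 37, 2023.

[15] A. Ramachandra and K. Natarajan. Pairwise independent correlation gap. *Operations Research Letters*, 2025.

[16] A. Ramachandra and K. Natarajan. Counterexample to a conjecture on the pairwise independent correlation gap using AI. arXiv:2606.19663, 2026.
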